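\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper, margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[A short proof of concentration for PaNNLD]
{A short proof of concentration for\\ partitioned $K$-nearest neighbor local depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \texttt{PaNNLD} algorithm of Baron, Darling, Davis and Pettit clusters $n$
objects using comparisons among $K$-nearest neighbors, and treats all other
comparisons as random. Their main theorem bounds the probability of an error
$\theta$ in an entry of the cohesion matrix by $2e^{-\theta^2K^2}$, and that of
an error $\theta/n$ in the cluster threshold by $2e^{-(2\theta K/3)^2}$.

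We prove this theorem in about a page. The first bound needs no concentration
inequality, because the random part of an entry always lies between $0$ and
$1/(eK)$. The second follows from one use of bounded differences, and
monotonicity improves it to $2e^{-\theta^2(K+1)^2}$. The two accompanying
algorithmic theorems also receive short proofs.
\end{abstract}

\maketitle

{\small
\textbf{MSC class:} Primary: 60E15; Secondary: 62H30, 90C35
}

\vspace{.3in}
\begin{center}
\emph{I do desire we may be better strangers.}
\end{center}
\vspace{.1in}
\hspace{2.8in} William Shakespeare, \textit{As You Like It}
\vspace{.2in}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Triplet comparisons and local depth}
Suppose that all we can learn about a set of $n$ objects is whether $x$
resembles $y$ more than it resembles $z$. Partitioned local depth
(\texttt{PaLD}), due to Berenhaut, Moore and Melvin \cite{ber}, turns the
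answers into a \textit{cohesion matrix}. Two objects are linked when their
cohesion in both directions reaches a threshold, equal to the trace divided by
$2n$. Direct computation takes cubic time.

Baron, Darling, Davis and Pettit \cite{bddp} lower the cost by asking only about
near neighbors. Their algorithm, \texttt{PaNNLD}, models the missing answers as
random and computes the expected cohesion matrix. Its error guarantee is the
concentration theorem \cite[Theorem 4.10]{bddp}, which has one part for the
entries and one for the threshold. That theorem is our main subject.

\subsection{Earlier work}
The proof in \cite[Section 7]{bddp} applies the Bounded Differences Inequality
\cite{mcd, bou} three times: to the trace, to a diagonal entry, and to an
off-diagonal entry. The entries need their own classification of the random
coordinates, their own difference bounds, and their own sum of squares. Later
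papers such as \cite{dgl, fol} discuss \texttt{PaNNLD}, but we know of no other
proof.

Moore \cite[Example 5.6]{moo} notes that the largest possible values of
\texttt{PaLD} cohesion are harmonic sums. Our estimate for the entries is a
truncated form of that bound.

\subsection{What is simplified, and what is borrowed}
Three observations shorten the argument.
\begin{enumerate}
\item If neighbors are put at dissimilarity zero, the random conflict foci are
given by the single formula \eqref{e:focus}, which is the usual one of
\cite{ber}. A lower bound on their sizes can be read from it without cases.
\item That lower bound already settles the statement about entries. Whenever
the claimed probability bound is less than one, the event in question is empty.
This removes the second and third applications of bounded differences, together
with their preparation.
\item Raising one random variable can only enlarge its own focus and can only
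shrink the others. The two effects on the trace have opposite signs and need not
be added, so the remaining application gives a better exponent.
\end{enumerate}
For the threshold we keep the plan of \cite{bddp}: bounded differences, a lower
bound on a focus by a rank, and a telescoping sum. The last two ideas come from
the proof of \cite[Lemma 7.1]{bddp}. Grouping objects by degree, in
Section \ref{s:averages}, is also taken from that paper. None of its results is
assumed. Apart from the cost of sorting, the only fact we quote is the Bounded
Differences Inequality.

\subsection{Outline of the paper}
Section \ref{s:setup} gives the definitions and states the three principal
theorems of \cite{bddp}, each at its original strength or better.
Sections \ref{s:complexity} and \ref{s:averages} prove the two algorithmic ones.
Section \ref{s:concentration} proves the concentration theorem. It does not
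depend on the other two proofs, and may be read directly after
Section \ref{s:setup}.

\section{Cohesion restricted to neighbors}\label{s:setup}

\subsection{Promoted and relegated pairs}
Let $S$ be a set of size $n$. Each $x\in S$ carries a strict total order
$\prec_x$ on $S$ in which $x$ comes first. The next $K_x$ elements are the
\textbf{friends} of $x$, where $2\le K_x\le n-2$. Write $K$ for the minimum of
the $K_x$, and $\bar K$ for their mean.

A pair of distinct objects is \textbf{promoted} if at least one is a friend of
the other, and \textbf{relegated} otherwise. These pairs form sets $\cP$ and
$\cR$. Let $\cP_x$ and $\cR_x$ be the neighborhoods of $x$ in the graphs
$(S,\cP)$ and $(S,\cR)$, and put $d_x:=|\cP_x|$. Then
\begin{equation}\label{e:counts}
d_x\ge K;\qquad \sum_x d_x\le 2n\bar K;\qquad
|\cR|\le \frac{n(n-K-1)}{2}\le\frac{(n-1)^2}{2}.
\end{equation}

\subsection{Stranger randomization}
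Give the relegated pairs independent Uniform$(0,1)$ labels
$\eta_{x,y}=\eta_{y,x}$. Almost surely these are distinct. The randomized order
$\prec^\eta_x$ lists $x$, then $\cP_x$ in the order $\prec_x$, then the elements
$y\in\cR_x$ by increasing $\eta_{x,y}$. For $x\ne y$, the \textbf{half-focus}
and \textbf{conflict focus} are\footnote{These are Definitions 4.1--4.4 of
\cite{bddp} in one line. The second expression given there for a promoted focus
can differ from this union when the comparisons in a triple are cyclic. The
union is the definition, and is what the algorithm of \cite{bddp} computes.}
\[
U_{x\|y}:=\{z\in S: z\prec^\eta_x y \text{ and } x\prec^\eta_z y\};\qquad
U_{x,y}:=U_{x\|y}\cup U_{y\|x}.
\]
The union is disjoint, and $x\in U_{x\|y}$. The \textbf{cohesion} of $v$ to $x$
is the sum of
\begin{equation}\label{e:cohesion}
C^{\cP}_{x,v}:=\frac1{n-1}\sum_{y\in\cP_x}\frac{1_{\{v\in U_{x\|y}\}}}{|U_{x,y}|}
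\quad\text{and}\quad
C^{\cR}_{x,v}(\eta):=\frac1{n-1}\sum_{y\in\cR_x}
\frac{1_{\{v\in U_{x\|y}\}}}{|U_{x,y}|}.
\end{equation}
The first term is not random, since for a promoted pair
\begin{equation}\label{e:promoted}
U_{x\|y}=\{x\}\cup\{z\in\cP_x:\ z\prec_x y,\text{ and either }
y\notin\cP_z\text{ or }x\prec_z y\}.
\end{equation}
\texttt{PaNNLD} replaces the second term by its mean. The relegated pairs
therefore contribute
\[
\tau_{\cR}:=\E\Big[\frac1{2n}\sum_x C^{\cR}_{x,x}(\eta)\Big]
\]
to the cluster threshold.

\subsection{Complexity and averages}
A \textit{triplet comparison} is a query of the form ``is $y\prec_x z$?''. As in
\cite{bddp}, table look-ups and arithmetic operations have unit cost. The next
two statements contain \cite[Theorems 4.6 and 4.7]{bddp}.

\begin{thm}[COMPLEXITY]\label{t:complexity}
The entries $C^{\cP}_{x,v}$, for all $x\in S$ and $v\in\{x\}\cup\cP_x$, can be
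computed with at most $\sum_x d_x\log_2 d_x\le 2n\bar K\log_2 n$ triplet
comparisons and at most $\sum_x d_x^2$ inner loop steps.
\end{thm}

For a relegated pair, put
\[
m_{x,y}:=|\{x,y\}\cup\cP_x\cup\cP_y|=d_x+d_y+2-|\cP_x\cap\cP_y|.
\]
Define $\phi_n$ by the downward recurrence
\begin{equation}\label{e:recurrence}
\phi_n(n):=\frac1n;\qquad
\phi_n(m):=\frac{1/m+2(n-m)\,\phi_n(m+1)}{2(n-m)+1},\quad 2\le m<n.
\end{equation}

\begin{thm}[AVERAGE COHESION]\label{t:averages}
Every relegated pair satisfies $\E[1/|U_{x,y}|]=\phi_n(m_{x,y})$. For $x\in S$
and $v\in\cP_x$,
\begin{align}
\E[C^{\cR}_{x,x}(\eta)]&=\frac1{n-1}\sum_{y\in\cR_x}\phi_n(m_{x,y}),
\label{e:meandiag}\\
\E[C^{\cR}_{x,v}(\eta)]&=\E[C^{\cR}_{x,x}(\eta)]-\frac1{n-1}
\sum_{\substack{y\in\cP_v\cap\cR_x\\ y\prec_v x}}\phi_n(m_{x,y}).
\label{e:meanoff}
\end{align}
A total of $O(\sum_x d_x^2)$ operations suffices to evaluate all of these means.
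\end{thm}

\subsection{Concentration of measure}

\begin{thm}[CONCENTRATION OF MEASURE]\label{t:main}
Let $\theta>0$.
\begin{enumerate}
\item[(i)] For all $x,v\in S$,
\[
\p\big[\,|C^{\cR}_{x,v}(\eta)-\E[C^{\cR}_{x,v}(\eta)]|\ge\theta\,\big]
\le 2e^{-\theta^2K^2},
\]
and the probability is zero if $\theta>1/(eK)$.
\item[(ii)] For the threshold,
\[
\p\Big[\,\Big|\frac1{2n}\sum_x C^{\cR}_{x,x}(\eta)-\tau_{\cR}\Big|
\ge\frac\theta n\,\Big]\le 2e^{-\theta^2(K+1)^2}\le 2e^{-(2\theta K/3)^2}.
\]
\end{enumerate}
\end{thm}

\textbf{Remark:} Theorem 4.10 of \cite{bddp} consists of the displayed
inequality in (i), for $v\in\{x\}\cup\cP_x$, and the weaker bound in (ii).

\section{Computing the promoted cohesion matrix}\label{s:complexity}

\begin{proof}[Proof of Theorem \ref{t:complexity}]
Merge sort each $\cP_x$ under $\prec_x$, using at most $d_x\log_2 d_x$ triplet
comparisons, and store the ranks. By \eqref{e:counts} the total is at most
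$2n\bar K\log_2 n$. Now evaluate the definitions in two passes.

First, for each $x$ and each pair $z\prec_x y$ from its sorted list, consult the
rank table of $z$ to test the condition in \eqref{e:promoted}. This builds all
the promoted half-foci in $\binom{d_x}{2}$ steps per object, and so gives the
sizes $|U_{x,y}|=|U_{x\|y}|+|U_{y\|x}|$.

Second, starting from the zero matrix, add $1/((n-1)|U_{x,y}|)$ to entry $(x,v)$
for each $y\in\cP_x$ and $v\in U_{x\|y}$. This takes at most
$\binom{d_x}{2}+d_x$ steps per object. The two counts add up to $d_x^2$.
\end{proof}

\section{Averaging by a recurrence}\label{s:averages}

This section proves Theorem \ref{t:averages}. The exact recurrence
\eqref{e:recurrence} takes the place of the binomial mixture and the limiting
approximation used in \cite[Section 6 and Appendix A]{bddp}.

\subsection{One formula for the conflict focus}\label{s:focus}
Set $\eta_{x,x}:=0$, and set $\eta_{x,y}:=0$ for promoted pairs. Then
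\begin{equation}\label{e:focus}
U_{x,y}=\{u\in S:\ \min\{\eta_{x,u},\eta_{y,u}\}\le\eta_{x,y}\},
\qquad \{x,y\}\in\cR.
\end{equation}
To check this for a given $u$, assume by symmetry that $x\prec^\eta_u y$. Then
$u\ne y$, the minimum is $\eta_{x,u}$, and membership on either side means
$u\prec^\eta_x y$. This restatement of the definition is the only item from the
present section that is used in Section \ref{s:concentration}.

\subsection{The means}
Fix $\{x,y\}\in\cR$, and write $m:=m_{x,y}$ and $k:=n-m$. In \eqref{e:focus} the
minimum is zero for exactly $m$ objects. Thus $|U_{x,y}|=m+T_k$, where $T_k$
counts the indices $i\le k$ with $\min\{\alpha_i,\beta_i\}\le\xi$, for $2k+1$
independent uniform variables $\xi,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$.

Condition on which variable is smallest. With probability $1/(2k+1)$ it is
$\xi$, and $T_k=0$. Otherwise it is some $\alpha_i$ or $\beta_i$. Then $i$ is
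counted, and the variables other than $\alpha_i,\beta_i$ remain in uniformly
random order, so $T_k$ has the law of $1+T_{k-1}$. Hence $\E[1/(m+T_{n-m})]$
obeys \eqref{e:recurrence}, and equals $\phi_n(m)$.

Since $x\in U_{x\|y}$, taking means in \eqref{e:cohesion} gives
\eqref{e:meandiag}. If $v\in\cP_x$ and $y\in\cR_x$, then $v\prec^\eta_x y$
automatically. So $v\notin U_{x\|y}$ exactly when $y\prec^\eta_v x$, that is,
when $y\in\cP_v$ and $y\prec_v x$. This gives \eqref{e:meanoff}.

\subsection{The work}
Put $\phi_n(m):=0$ for $m>n$, and $D:=\max_x d_x$. Tabulating $\phi_n$ and
\[
g(a):=\sum_{y\in S}\phi_n(a+d_y+2)
=\sum_{b=1}^{D}|\{y:d_y=b\}|\,\phi_n(a+b+2),\qquad 1\le a\le D,
\]
costs $O(n+D^2)$, which is $O(\sum_x d_x^2)$. Let $B_x$ be the ball of radius
two about $x$ in $(S,\cP)$. Any $y\notin B_x$ lies in $\cR_x$ and has
$m_{x,y}=d_x+d_y+2$, so
\[
\sum_{y\in\cR_x}\phi_n(m_{x,y})=g(d_x)-\sum_{y\in B_x}\phi_n(d_x+d_y+2)
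+\sum_{y\in B_x\cap\cR_x}\phi_n(m_{x,y}).
\]
The graph $(S,\cP)$ has $\sum_v d_v^2$ walks $x,v,y$ of length two. One pass
through them finds every $B_x$, and every $|\cP_x\cap\cP_y|$ with $y\in B_x$,
which yields \eqref{e:meandiag}. Each summand of \eqref{e:meanoff} corresponds
to one such walk, so a second pass completes the computation. \qed

\section{Proving concentration of measure}\label{s:concentration}

\subsection{A focus is at least as large as a rank}
Recall from \eqref{e:focus} that, with label zero on the diagonal and on
promoted pairs, the focus of a relegated pair is
\[
U_{x,y}=\{u\in S:\ \min\{\eta_{x,u},\eta_{y,u}\}\le\eta_{x,y}\}.
\]
We use this formula for every $\eta\in(0,1)^{\cR}$, including the null set where
labels tie. Fix $x$, and list $\cR_x$ as $y_1,y_2,\dots$ with
$\eta_{x,y_1}\le\eta_{x,y_2}\le\cdots$. Then $U_{x,y_j}$ contains $x$, all of
$\cP_x$, and $y_1,\dots,y_j$. Hence
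\begin{equation}\label{e:rank}
|U_{x,y_j}|\ge K+1+j.
\end{equation}

\subsection{Proof of Theorem \ref{t:main}(i): the entries}
Bound each indicator in \eqref{e:cohesion} by one and apply \eqref{e:rank}.
Since $\ln t\le t/e$ and $K\le n-1$,
\[
0\le (n-1)\,C^{\cR}_{x,v}(\eta)\le\sum_{r=K+2}^{n}\frac1r
\le\ln\frac{n}{K+1}\le\frac{n}{e(K+1)}\le\frac{n-1}{eK}.
\]
So the entry and its mean both lie in $[0,1/(eK)]$. If $\theta>1/(eK)$, they
cannot differ by $\theta$ or more. If $\theta\le1/(eK)$, then
$2e^{-\theta^2K^2}\ge 2e^{-1/e^2}>1$, and there is nothing to prove. \qed

\subsection{Raising one label}
Each relegated pair occurs in two diagonal entries, so
\begin{equation}\label{e:trace}
\frac1{2n}\sum_x C^{\cR}_{x,x}(\eta)=\frac{F(\eta)}{n(n-1)},
\qquad\text{where}\quad
F(\eta):=\sum_{\{x,y\}\in\cR}\frac1{|U_{x,y}|}.
\end{equation}

\begin{lem}\label{l:difference}
Changing one label changes $F$ by at most $2/(K+1)$.
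\end{lem}

\begin{proof}
By symmetry between the old and new values, we may suppose that $\eta_{z,w}$ is
raised. For the pair $\{z,w\}$ itself, the minimum in \eqref{e:focus} is
unchanged and the right side rises. So $U_{z,w}$ can only grow, and its term in
$F$ can only fall. By \eqref{e:rank} it falls by at most $1/(K+2)$.

For any other pair, $\eta_{z,w}$ can appear only inside the minimum. A focus
$U_{z,y}$ may lose $w$, a focus $U_{w,y}$ may lose $z$, and nothing else
changes. So the other terms can only rise. Since $1/(s-1)-1/s$ decreases with
$s$, inequality \eqref{e:rank} for the old labels shows that the terms at $z$
rise in total by at most
\[
\sum_{j\ge1}\Big(\frac1{K+j}-\frac1{K+j+1}\Big)=\frac1{K+1}.
\]
The same holds at $w$. The net change in $F$ therefore lies between $-1/(K+2)$
and $2/(K+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(ii): the threshold}
We use the Bounded Differences Inequality in the following form
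(\cite{mcd}; see also \cite[Theorem 6.2]{bou}). If a measurable function $f$ of
$N$ independent random variables changes by at most $c$ whenever one argument is
changed, then
\[
\p[\,|f-\E f|\ge t\,]\le 2\exp\Big(-\frac{2t^2}{Nc^2}\Big),\qquad t>0.
\]
If $\cR$ is empty then $F=0$ and the claim is trivial. Otherwise take $f=F$,
$c=2/(K+1)$ and $t=(n-1)\theta$. By \eqref{e:trace}, the event $|F-\E F|\ge t$
is the one in (ii). By \eqref{e:counts} we have $N=|\cR|\le(n-1)^2/2$, and so
\[
\frac{2t^2}{Nc^2}=\frac{(n-1)^2}{2|\cR|}\,\theta^2(K+1)^2\ge\theta^2(K+1)^2.
\]
This proves Theorem \ref{t:main}. \qed

\section{Conclusions and future work}

Both error bounds for \texttt{PaNNLD} come from the rank inequality
\eqref{e:rank}. Summing reciprocals controls the entries, and summing
differences of reciprocals controls the threshold.

The proof also shows a limitation of the entrywise bound. A relegated entry
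never exceeds $(\ln n)/(n-1)$, so for fixed $K$ and large $n$, an error of order
$1/K$ is far larger than the entry itself. Deciding whether randomization can
change the clusters calls for entrywise estimates on the scale $1/n$, which is
the scale of part (ii). We have not pursued these here.

\end{document}
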